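# Skip-SVRG: Tight Per-Epoch Bounds on Postponing the Dense Update of Asynchronous SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Every SVRG update adds a dense full gradient to a sparse stochastic one. Wang, Li, Ye and Chen gave this as their reason to prefer importance sampling for asynchronous SGD, and they reported that postponing the dense term spoils convergence. We determine how far it can be postponed within an epoch.

We consider finite sums with smooth convex components, a strongly convex average and large condition number $\kappa$. An epoch applies to one vector a possibly random list of steps, fixed in advance. Sparse steps have size at most the inverse smoothness constant, and dense steps have nonnegative weights. To divide the objective gap by four, an epoch needs $\Theta(\kappa)$ dense steps, so postponing gains only a constant factor. To multiply the gradient norm by $\rho\in[\kappa^{-1/5},1/2]$, it needs only $\Theta(\rho^{-2}\log^2\kappa)$.

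The lower bounds allow any number of sparse steps and use neither noise nor delay. The second bound is attained by a deterministic schedule, Skip-SVRG, which converges linearly under bounded delays. For quadratic components, halving the gradient norm takes $\Theta(\log\kappa)$ dense steps. The tight bounds are per epoch. With arbitrarily many snapshots we prove a lower bound of $\Omega(\log\kappa)$.

## 1 Introduction

Consider the empirical risk minimization problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f_i(w),$$

where each $f_i$ depends on few coordinates. Asynchronous SGD (ASGD) [2] exploits this by letting threads write sparse updates to a shared vector without locks. SVRG [3, 4] obtains linear convergence by storing a snapshot $s$ and its full gradient $g=\nabla F(s)$. With importance sampling probabilities $p_i$, its update is

$$w\leftarrow w-\lambda\,\frac{\nabla f_i(w)-\nabla f_i(s)}{np_i}-\lambda g. \tag{1}$$

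The first correction is sparse and the second is dense.

### 1.1 Variance Reduction for Sparse ASGD

Wang et al. [1] argue that the last term of (1) makes SVRG impractical on large sparse data. Their alternative, IS-ASGD, keeps the sparse inner loop of ASGD and uses importance sampling alone. Its bound is sublinear unless all component gradients vanish at the optimum. They also describe a *skip-$\mu$ approximation*, in which the dense term is omitted from the inner loop and added once per epoch. They report that it converges poorly.

Two known devices give SVRG a sparse cost per step. Just-in-time updates apply the accumulated dense term to a coordinate when that coordinate is needed [5, 6]. Reweighting applies a rescaled piece of $g$ on the support of each sample [7, 8]. Both change the inner loop so that it consults $g$ at every step. Dual methods avoid $g$, but they need an explicit regularizer and dual variables [9].

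For an inner loop that never consults $g$, the known remedy is mini-batching. In the worst case its guarantees require order $\kappa$ dense updates to halve the error, or order $\sqrt\kappa$ with acceleration [10]. ProxSkip [11] reaches order $\sqrt\kappa$ for the related task of skipping a proximal operator. We know of no analysis of the skip-$\mu$ approximation and no lower bound for it.

### 1.2 Postponing the Dense Term: Cost and Convergence

Suppose the dense term is added in a few large steps. Two effects arise.

**Overshoot.** Directions of low curvature need a total dense weight of order $1/\mu$, where $\mu$ is the strong convexity parameter. Large dense steps therefore overshoot in directions of high curvature. The sparse steps that follow pull those directions back, so smaller dense steps are needed later. There are about $\log\kappa$ scales of curvature, and each needs its own dense steps.

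**Leakage.** If the loss is not quadratic, pulling back an overshoot can displace the model in a different, flatter direction. With $k$ dense steps per scale, we show that each scale can be made to leave a gradient of relative size about $1/\sqrt k$ in its own coordinate. These errors add in squares, which forces $k$ to be of order $\log\kappa$.

### 1.3 Skip-SVRG for Linear Convergence with Few Dense Steps

Our results concern the *skip schedules* of Section 2.2. These act on one vector, are fixed in advance, and have sparse steps of size at most the inverse smoothness constant and dense steps of nonnegative weight. For smooth convex components, strongly convex $F$ and large $\kappa$, we obtain the following counts.

| Guarantee for one epoch | Dense steps | Where |
|---|---|---|
| Objective gap divided by 4 | $\Theta(\kappa)$ | Theorem 3 and [3] |
| Gradient norm multiplied by $\rho\in[\kappa^{-1/5},\frac12]$ | $\Theta(\rho^{-2}\log^2\kappa)$ | Theorems 1 and 2 |
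| Gradient norm halved, quadratic $f_i$ | $\Theta(\log\kappa)$ | Propositions 1 and 2 |

The first row makes the objection of [1] precise: under the usual measure of progress, SVRG's density cannot be reduced by more than a constant factor. The second row shows that the objection fails for linear convergence itself, and gives the exact order of the saving.

Skip-SVRG uses a factor $\log^2\kappa$ more sparse steps per epoch than the methods of [5, 7, 8], and we do not claim that it is faster than they are. What it reduces is the number of times $g$ is accessed.

Several ingredients come from earlier work. Contraction in gradient norm is used by SARAH [12]. Making gradients small through geometrically spaced scales is the idea behind recursive regularization [13, 14]. Lemma 2 is a discrete form of Brezis's smoothing estimate [15], and Lemma 3 adapts a comparison technique for gradient flows [16]. We treat delays by perturbed iterates [7, 8]; a delay tolerance inversely proportional to feature frequency appears for plain SGD in [17]. Our hard instance stores errors in separate coordinates, as the last-iterate lower bounds of [18] do.

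Section 2 defines the model and the algorithm. Section 3 proves the upper bound, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Postponed Dense Steps for Asynchronous SVRG

We make the following assumptions.

- **$L_i$-smooth.** Each $f_i$ is convex with $L_i$-Lipschitz gradient. We write $L=\frac1n\sum_iL_i$ and sample with $p_i=L_i/(nL)$.
- **$\mu$-convex.** $F$ is $\mu$-strongly convex, with minimizer $w_\star$ and minimum $F_\star$. We write $\kappa=L/\mu$.
- **$\Delta$-sparse.** Each $f_i$ depends only on the coordinates in $S_i$, and $\Delta=\max_v\sum_{i:v\in S_i}p_i\le1$.

### 2.1 Sparse and Dense Steps

For a snapshot $s$, put $g=\nabla F(s)$, $G=\|g\|$, and

$$h_i(w)=\frac{\nabla f_i(w)-\nabla f_i(s)}{np_i},\qquad D(w)=F(w)-F(s)-\langle g,w-s\rangle .$$

Each $h_i$ is the gradient of a convex $L$-smooth function whose minimum value is $0$, attained at $s$. The mean of these functions under $p$ is $D$. The standard inequalities for smooth convex functions give

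$$\begin{gathered}
\mathbb E\,h_i(w)=\nabla D(w)=\nabla F(w)-g,\qquad \mathbb E\|h_i(w)\|^2\le2LD(w),\\
\langle h_i(w)-h_i(y),w-y\rangle\ge\tfrac1L\|h_i(w)-h_i(y)\|^2 .
\end{gathered}\tag{2}$$

We split (1) into two operations.

- A **sparse step** of size $\lambda$ draws $i\sim p$ and sets $w\leftarrow w-\lambda h_i(w)$.
- A **dense step** of weight $\eta$ sets $w\leftarrow w-\eta g$.

For a generalized linear loss $f_i(w)=\psi(x_i^\top w)-\ell_ix_i^\top w$, a sparse step is the importance-sampled SGD step with the label $\ell_i$ replaced by the snapshot's prediction $\psi'(x_i^\top s)$. In that case the inner loop of ASGD can be reused on relabeled data.

### 2.2 Skip Schedules

A **skip schedule** is a finite list of sparse steps with sizes in $[0,1/L]$ and dense steps with weights in $[0,\infty)$. It is chosen before the epoch, possibly at random. It may depend on $\mu$ and the $L_i$, but not on values observed during the run. The epoch starts at $w=s$, and its last value is the next snapshot $s^+$.

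We write $K$ for the expected number of dense steps. The number of sparse steps is unrestricted. A schedule *guarantees* an inequality if the inequality holds for every problem with the given $\mu$ and $L_i$, in every dimension and from every snapshot.

Ordinary SVRG is a skip schedule, also when it stops at a random iteration. So is the skip-$\mu$ approximation. Since $h_i(s)=0$, the sparse steps of that approximation do nothing, and its epoch is a single long gradient step.

### 2.3 The Skip-SVRG Schedule

Let $\tau$ bound the delay, as defined in Section 3.1, and put $\omega=1+\tau\Delta$. For a target $\rho\in(0,1/2]$, set

$$T_0=\frac4{\rho\mu},\quad J=\lceil\log_2(LT_0)\rceil,\quad m=\Big\lceil\frac{29\sqrt J}{\rho}\Big\rceil,\quad k=m^2,\quad B=\lceil36\,\omega LT_0\rceil .$$

**Algorithm 1: one epoch of Skip-SVRG**

1. Compute $g=\nabla F(s)$ and set $w=s$.
2. For each stage $j=0,\dots,J-1$, put $\lambda=2^{-j}T_0/(kB)$ and repeat $k$ times:
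   - perform $B$ sparse steps of size $\lambda$, in parallel and without locks;
   - wait for them to finish, then perform one dense step of weight $B\lambda$.
3. Return $s^+=w$.

Thus the omitted dense terms are added every $B$ steps, and the step size is halved from stage to stage.

## 3 Convergence Analysis of Skip-SVRG

We compare three runs from a common starting point: the actual run $w$, its noise-free version $\bar w$, and gradient descent $z$ on $F$. The run $\bar w$ has the same dense steps as $w$, but each sparse step is replaced by $\bar w\leftarrow\bar w-\lambda\nabla D(\bar w)$.

### 3.1 Perturbed Iterate Analysis

Number the sparse steps by $t$. Let $w_t$ be the starting vector plus all updates that precede sparse step $t$. The thread performing that step reads $\hat w_t$ and adds $-\lambda H_t$, where $H_t=h_{i_t}(\hat w_t)$. Coordinate additions are atomic.

The index $i_t\sim p$ is independent of the history $\mathcal F_t$, which determines all earlier samples and updates. The read may depend on $i_t$, and it may miss any part of the last $\tau$ sparse updates:

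$$|\hat w_t-w_t|\le\lambda\sum_{t'\in U_t}|H_{t'}|\quad\text{coordinatewise}. \tag{3}$$

Here $U_t$ consists of those steps among $t-\tau,\dots,t-1$ that follow the latest dense step.

**Lemma 1.** *Consider a fixed list of $N$ sparse steps of common size $\lambda\le1/(4\omega L)$, interleaved with dense steps of total weight $M$. Suppose it starts at $w_0$ with no pending writes, and put $T=N\lambda$. For every $y$,*

$$\mathbb E\|w_{\rm end}-\bar w_{\rm end}\|^2\le12\,\omega\lambda L\,\big(\|w_0-y\|^2+2TD(y)+M^2G^2\big).$$

*Proof.* Put $\xi_t=w_t-\bar w_t$ and $q_t=H_t-h_{i_t}(\bar w_t)$, and define

$$W=\sum_t\mathbb E\|q_t\|^2,\qquad V=\sum_t\mathbb E\|h_{i_t}(\bar w_t)\|^2 .$$

Dense steps do not change $w-\bar w$. A sparse step changes it by $-\lambda q_t-\lambda[h_{i_t}(\bar w_t)-\nabla D(\bar w_t)]$, and the bracket has conditional mean zero. Hence

$$\mathbb E\|w_{\rm end}-\bar w_{\rm end}\|^2\le-2\lambda\sum_t\mathbb E\langle q_t,\xi_t\rangle+2\lambda^2(W+V). \tag{4}$$

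The vector $q_t$ is supported on $S_{i_t}$. By (2) and Young's inequality,

$$\langle q_t,\xi_t\rangle=\langle q_t,\hat w_t-\bar w_t\rangle-\langle q_t,\hat w_t-w_t\rangle\ge\frac{\|q_t\|^2}{2L}-\frac L2\|(\hat w_t-w_t)_{S_{i_t}}\|^2 .$$

Write $|H_{t'}|$ as its conditional mean given $\mathcal F_{t'}$ plus a martingale difference. Each coordinate of $H_{t'}$ is nonzero with conditional probability at most $\Delta$. By Cauchy–Schwarz, the conditional mean therefore has squared norm at most $\Delta\,\mathbb E[\|H_{t'}\|^2\mid\mathcal F_{t'}]$. It follows that

$$\mathbb E\Big\|\sum_{t'\in U_t}|H_{t'}|\Big\|^2\le(2+2\tau\Delta)\sum_{t'\in U_t}\mathbb E\|H_{t'}\|^2 .$$

The right side of (3) is independent of $i_t$, so restricting it to $S_{i_t}$ gains a factor $\Delta$ in mean square. Summing over $t$,

$$\sum_t\mathbb E\|(\hat w_t-w_t)_{S_{i_t}}\|^2\le2\lambda^2\tau\Delta\,\omega\sum_t\mathbb E\|H_t\|^2\le4\lambda^2\omega^2(W+V).$$

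The right side of (4) is thus at most $-\frac\lambda LW+(4\lambda^3L\omega^2+2\lambda^2)(W+V)$. Since $\lambda L\omega\le\frac14$, the coefficient of $W$ is nonpositive. Using (2),

$$\mathbb E\|w_{\rm end}-\bar w_{\rm end}\|^2\le3\omega\lambda^2V\le6\omega\lambda^2L\sum_tD(\bar w_t). \tag{5}$$

It remains to bound the sum. Convexity, $\|\nabla D\|^2\le2LD$ and $\lambda L\le\frac12$ give

$$\|\bar w_t-\lambda\nabla D(\bar w_t)-y\|^2\le\|\bar w_t-y\|^2-\lambda D(\bar w_t)+2\lambda D(y).$$

After $t$ sparse steps, consider the quantity

$$\Big(\|\bar w-y\|^2+\lambda\sum_{t'<t}D(\bar w_{t'})+2\lambda(N-t)D(y)\Big)^{1/2}.$$

It does not increase at a sparse step. By the triangle inequality, it increases by at most $\eta G$ at a dense step of weight $\eta$. Therefore

$$\lambda\sum_tD(\bar w_t)\le2\big(\|w_0-y\|^2+2TD(y)+M^2G^2\big),$$

and (5) gives the claim. ∎

### 3.2 The Error of Postponing

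Recall that a gradient step of size at most $1/L$ on a convex $L$-smooth function is nonexpansive. We need two further properties.

**Lemma 2.** *Let $\Phi$ be convex and $L$-smooth, and let $z_{t+1}=z_t-\lambda\nabla\Phi(z_t)$ with $0<\lambda\le1/L$. For $N\ge2$, $T=N\lambda$ and every $y$,*

$$\|z_N-y\|^2+2T\big(\Phi(z_N)-\Phi(y)\big)\le\|z_0-y\|^2, \tag{6}$$

$$\|\nabla\Phi(z_N)\|^2\le\frac N{N-1}\Big(\|\nabla\Phi(y)\|^2+\frac{\|z_0-y\|^2}{T^2}\Big). \tag{7}$$

*Proof.* Write $g_t=\nabla\Phi(z_t)$. Co-coercivity gives $\langle g_t,g_{t+1}\rangle\ge\|g_{t+1}\|^2$. Hence $\|g_t\|$ is nonincreasing, and by convexity $\Phi(z_t)-\Phi(z_{t+1})\ge\lambda\|g_{t+1}\|^2$. Consequently

$$\Phi(z_t)\ge\Phi(z_N)+(N-t)\lambda\|g_N\|^2 .$$

Smoothness and convexity also give

$$2\lambda\big(\Phi(z_{t+1})-\Phi(y)\big)\le\|z_t-y\|^2-\|z_{t+1}-y\|^2 .$$

Summing this over $t$ and inserting the previous bound yields

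$$\|z_N-y\|^2+2T\big(\Phi(z_N)-\Phi(y)\big)+\lambda^2N(N-1)\|g_N\|^2\le\|z_0-y\|^2 .$$

This implies (6). By convexity, the first two terms together are at least $-T^2\|\nabla\Phi(y)\|^2$, which gives (7). ∎

Now fix one stage of Algorithm 1, starting at $w_0$. It has $N=kB$ sparse steps, duration $T=N\lambda$, and dense weight $\eta=T/k$. For any point $y$, write

$$\alpha=\|\nabla F(y)\|,\qquad\delta=\|w_0-y\|,\qquad Q=\alpha^2+\delta^2/T^2+G^2 .$$

**Lemma 3.** *If $z$ is gradient descent on $F$ from $w_0$ with step $\lambda$, then*

$$\|\bar w_{\rm end}-z_N\|^2\le\frac{\delta^2}m+\frac{12\,T^2Q}k .$$

*Proof.* Consider one block of $B$ steps. Let it take $z$ to $z'$. Let its sparse steps take $\bar w$ to $w^-$, after which the dense step gives $\bar w'=w^--\eta g$. Apply (6) to $D$ with reference point $z$, and to $F$ with reference point $w^-$:

$$\begin{aligned}
\|w^--z\|^2&\le\|\bar w-z\|^2-2\eta\big(D(w^-)-D(z)\big),\\
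\|z'-w^-\|^2&\le\|z-w^-\|^2-2\eta\big(F(z')-F(w^-)\big).
\end{aligned}$$

Also $\|\bar w'-z'\|^2=\|w^--z'\|^2-2\eta\langle g,w^--z'\rangle+\eta^2G^2$. Since $F-D$ is affine with gradient $g$, all terms involving $w^-$ cancel when the three relations are added:

$$\|\bar w'-z'\|^2\le\|\bar w-z\|^2+2\eta\big(D(z)-D(z')\big)+\eta^2G^2. \tag{8}$$

We treat the first $m$ blocks separately. During them, both runs take gradient steps on $D$ together with translations of total length $m\eta G$. By nonexpansiveness, both end within $m\eta G$ of the run with no translations. Summing (8) over the remaining blocks and using $m^2=k$,

$$\|\bar w_{\rm end}-z_N\|^2\le5k\eta^2G^2+2\eta\big(D(z_{mB})-D(z_N)\big).$$

Nonexpansiveness gives $\|z_t-y\|\le\delta+T\alpha$ for all $t\le N$. By (6), $F(z_{mB})-F(y)\le\delta^2/(2m\eta)$. By convexity, $F(y)-F(z_N)\le\alpha\|z_N-y\|$. Thus

$$2\eta\big(D(z_{mB})-D(z_N)\big)\le\frac{\delta^2}m+2\eta(\alpha+2G)(\delta+T\alpha)\le\frac{\delta^2}m+\frac{2\sqrt{10}\,T^2Q}k .$$

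Finally, $5k\eta^2G^2\le5T^2Q/k$ and $5+2\sqrt{10}<12$. ∎

### 3.3 Bounding Skip-SVRG

**Theorem 1.** *Under the assumptions of Section 2 and the delay model of Section 3.1, for every $\rho\in(0,1/2]$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(s^+)\|^2\le\rho^2\|\nabla F(s)\|^2 .$$

*It takes at most $900J^2/\rho^2$ dense steps and $O(\omega\kappa J^2/\rho^3)$ sparse steps, where $J=\lceil\log_2(4\kappa/\rho)\rceil$.*

*Proof.* Define

$$\Psi_T(w)=G^2+\inf_y\Big\{\|\nabla F(y)\|^2+\frac{2\|w-y\|^2}{T^2}\Big\}.$$

Condition on the start $w_0$ of a stage of duration $T\le T_0$, and fix $y$. The choice of $B$ gives $\lambda L\omega\le1/(36k)$, so Lemma 1 applies with $M=T$. Strong convexity gives

$$D(y)\le\frac{\|\nabla D(y)\|^2}{2\mu}\le T_0(\alpha^2+G^2).$$

Therefore

$$\mathbb E\|w_{\rm end}-\bar w_{\rm end}\|^2\le36\,\omega\lambda L\,TT_0\,Q\le T^2Q/k .$$

Combining this with Lemma 3,

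$$\frac{\mathbb E\|w_{\rm end}-z_N\|^2}{T^2}\le\frac{2\delta^2}{mT^2}+\frac{26Q}k .$$

Use $z_N$ as the reference point in $\Psi_{T/2}(w_{\rm end})$. By (7), together with $N-1\ge k$ and $m\ge16$,

$$\mathbb E\,\Psi_{T/2}(w_{\rm end})\le G^2+\alpha^2+\frac{\delta^2}{T^2}+\frac Qk+\frac{16\delta^2}{mT^2}+\frac{208Q}k\le\Big(1+\frac{209}k\Big)\Big(G^2+\alpha^2+\frac{2\delta^2}{T^2}\Big).$$

Taking the infimum over $y$ gives $\mathbb E\,\Psi_{T/2}(w_{\rm end})\le(1+209/k)\Psi_T(w_0)$.

At the start of the epoch, the choice $y=w_\star$ gives $\Psi_{T_0}(s)\le(1+\rho^2/8)G^2$. At the end, $T'=2^{-J}T_0\le1/L$, so smoothness gives $\|\nabla F(s^+)\|^2\le2(\Psi_{T'}(s^+)-G^2)$. Since $209J/k\le\rho^2/4$,

$$\mathbb E\|\nabla F(s^+)\|^2\le2\big(e^{3\rho^2/8}-1\big)G^2\le\rho^2G^2 .$$

The step counts are $Jk$ and $JkB$, and $k\le900J/\rho^2$. ∎

Repeating the epoch with $\rho=1/2$ reduces $\mathbb E\|\nabla F\|^2$ by a factor $\varepsilon$ using

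$$O\big((n+\omega\kappa\log^2 (2\kappa))\log(1/\varepsilon)\big)\text{ component gradients and }O\big(\log^2(2\kappa)\log(1/\varepsilon)\big)\text{ dense steps.}$$

Strong convexity then gives linear convergence of the distance and of the objective gap. The condition number involves the average smoothness constant, as in [1], and there is no term in the gradient variance at the optimum.

## 4 Lower Bounds for Skip Schedules

Rescale so that $L=1$ and $\mu=1/\kappa$. Given a $1$-smooth, $\mu$-strongly convex $F$, take $f_i=L_iF$. Then $h_i=\nabla D$ for every $i$. The bounds below therefore hold for every list of smoothness constants, with one thread and no sampling noise.

The **remaining time** $t_j$ of dense step $j$ is the sum of the sizes of the sparse steps that follow it in its epoch. Write

$$M(T)=\sum_{j:\,t_j\le T}\eta_j .$$

### 4.1 Quadratic Tests

Let $F(w)=\frac a2w^2-w$ with $a\in[1/\kappa,1]$. An epoch multiplies both $F'(s)$ and $s-w_\star$ by $1-Z(a)$, where

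$$Z(a)=\sum_jZ_j(a),\qquad Z_j(a)=a\eta_j\prod_{\text{sparse steps after }j}(1-a\lambda).$$

This already explains why equal weights fail. Suppose every dense step has weight $\eta$ and each epoch ends with one. If $\eta>2$, the method diverges for $a=1$. If $\eta\le2$, halving the error for $a=1/\kappa$ takes at least $\kappa/4$ dense steps.

**Proposition 1.** *Let $\kappa>1$. Consider any finite sequence of epochs whose skip schedules are all chosen in advance. If it halves $\mathbb E|F'|$ on every quadratic above, its expected total number $K$ of dense steps is at least $(\ln\kappa)/18$.*

*Proof.* Regard $Z_j$ as a function of $x=\ln a\in(-\ln\kappa,0)$. Then $Z_j'=(1-\theta)Z_j$, where

$$\theta=\sum\frac{\lambda e^x}{1-\lambda e^x}\quad\text{satisfies}\quad\theta'\ge\theta\ge0 .$$

Let $\tilde Z_j=Z_j\mathbf 1[Z_j\le2]$. We bound its integral on three intervals.

- Where $\theta\le\frac12$, we have $Z_j\le2Z_j'$, so the integral is at most $4$.
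- Where $\theta\ge2$, we have $Z_j\le-Z_j'$, so the integral is at most $2$.
- The remaining interval has length at most $\ln4$, so the integral is at most $3$.

For each epoch, $|1-Z|\ge\max\{0,1-\sum_j\tilde Z_j\}$, because $Z_j>2$ forces $|1-Z|>1$. The product of these factors over all epochs is therefore at least $1-\sum_j\tilde Z_j$, with the sum now over all dense steps. Averaging over $x$ and over the schedules gives $\frac12\ge1-9K/\ln\kappa$. ∎

For a single epoch, the same tests show that every scale must receive dense weight of the right order.

**Lemma 4.** *If $\mathbb E|1-Z(a)|\le\frac12$ for all $a\in[1/\kappa,1]$, then for all $T\in[5,\kappa/2]$,*

$$\mathbb E\,M(T)\le6T,\qquad\mathbb E\min\{1,M(T)/T\}\ge\tfrac1{15}.$$

*Proof.* The hypothesis gives $\mathbb EZ(a)\le\frac32$ and $\mathbb E\min\{1,Z(a)\}\ge\frac12$.

For $a=1/(2T)$ and $t_j\le T$, the product in $Z_j$ is at least $1-at_j\ge\frac12$. So $Z(a)\ge M(T)/(4T)$, which proves the first claim.

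Next, $0\le1-5\lambda/T\le(1-\lambda/T)e^{-4\lambda/T}$. Splitting the sum at $t_j=T$ gives

$$Z(5/T)\le5M(T)/T+5e^{-4}Z(1/T).$$

Hence $5\,\mathbb E\min\{1,M(T)/T\}\ge\frac12-\frac{15}2e^{-4}\ge\frac13$. ∎

### 4.2 A Squared Hinge Construction

Fix an integer $R\ge1$ and $\beta\in(0,1]$. For $1\le r\le R$, put

$$T_r=4^{r-R}\kappa/2,\qquad b_r=\beta T_r,\qquad A=8^{-R}/2 .$$

Assume that $T_1\ge5$ and $A\ge1/\kappa$. For $w=(x,u_1,\dots,u_R)$, define

$$F(w)=-x+\frac A2x^2+\sum_{r=1}^R\frac{u_r^2}{2T_r}+\frac A2\sum_{1\le r\le l\le R}2^{2r-l}\Big(x-4^{l-r}\big(b_r+\sqrt\beta\,u_r\big)\Big)_+^2. \tag{9}$$

The quadratic terms make $F$ $(1/\kappa)$-strongly convex, and they contribute at most $\frac15$ to its smoothness constant. The hinge terms contribute at most

$$\sum_{r\le l}A\,2^{2r-l}\cdot2\cdot16^{l-r}\le\frac8{21}.$$

So $F$ is $1$-smooth.

At $s=0$ we have $g=(-1,0,\dots,0)$, so a dense step of weight $\eta$ adds $\eta$ to $x$. The hinges then transfer part of the overshoot to the coordinates $u_r$. Their weights are chosen so that, until $u_r$ is large, it receives a constant multiple of $\sqrt\beta$ times the descent of $x$ at every height above $4b_r$. This makes the sizes and spacing of the dense steps irrelevant. Put

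$$Y_r=\sum_{j:\,t_j\le T_r}(\eta_j-4b_r)_+ .$$

**Lemma 5.** *Run any skip schedule on (9) from $s=0$. If the final point has $x\le4b_1$, then for every $r$ it satisfies*

$$u_r\ge\frac{\sqrt\beta\,T_r}{48}\min\{1,Y_r/T_r\}.$$

*Proof.* A sparse step acts by

$$x\leftarrow x-\lambda\phi,\qquad u_r\leftarrow(1-\lambda/T_r)u_r+\lambda\chi_r,$$

where $\phi=\partial_xF+1$ and

$$\chi_r=\sqrt\beta\sum_{l=r}^RA\,2^l\Big(x-4^{l-r}\big(b_r+\sqrt\beta\,u_r\big)\Big)_+\ge0 .$$

When all coordinates are nonnegative, $0\le\phi\le x$. So all coordinates remain nonnegative.

Suppose that $x\ge4b_r$ and $\sqrt\beta\,u_r\le b_r$. Let $l\ge r$ be the largest index with $4b_l\le x$. A hinge with indices $(r',l')$ is active only if $x>b_{l'}$, which requires $l'\le l+1$. Hence

$$\phi\le Ax\Big(1+\sum_{l'\le l+1}\ \sum_{r'\le l'}2^{2r'-l'}\Big)\le6A\,2^lx .$$

The hinge $(r,l)$ has threshold at most $2b_l\le x/2$. Therefore

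$$\chi_r\ge\sqrt\beta\,A\,2^l\,\frac x2\ge\frac{\sqrt\beta}{12}\,\phi. \tag{10}$$

If no dense step has $t_j\le T_r$, then $Y_r=0$ and there is nothing to prove. Otherwise consider the part of the epoch that begins with the first such step. Its sparse sizes sum to at most $T_r$. Since $1-y\ge4^{-y}$ on $[0,\frac12]$, the factors $1-\lambda/T_r$ in this part have product at least $\frac14$.

If $\sqrt\beta\,u_r>b_r$ at some moment of this part, the final $u_r$ is at least $\sqrt\beta\,T_r/4$, as required.

Otherwise (10) holds at every sparse step of this part that starts with $x\ge4b_r$. Follow the quantity $(x-4b_r)_+$. Dense step $j$ raises it by at least $(\eta_j-4b_r)_+$. It falls only at sparse steps that start with $x\ge4b_r$, and then by at most $\lambda\phi$. It ends at zero. So the sum of $\lambda\phi$ over those steps is at least $Y_r$, and (10) shows that the final $u_r$ is at least $\sqrt\beta\,Y_r/48$. ∎

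### 4.3 Bounding the Number of Dense Steps

**Theorem 2.** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $\kappa^{-1/5}\le\rho\le\frac12$. Every skip schedule that guarantees $\mathbb E\|\nabla F(s^+)\|\le\rho\|\nabla F(s)\|$ has*

$$K\ge c\,\frac{\log^2\kappa}{\rho^2}.$$

*Proof.* If $K>\sqrt\kappa$, then $K\rho^2\ge\kappa^{1/10}$ and the claim holds. Assume $K\le\sqrt\kappa$. The guarantee covers the quadratic tests, so Proposition 1 and Lemma 4 apply. Use (9) with

$$R=\Big\lfloor\frac{\log_2\kappa}{24}\Big\rfloor,\qquad\beta=\frac R{10^5K}.$$

Proposition 1 gives $\beta\le1$. For large $\kappa$, we have $R\ge1$, $T_1\ge5$ and $A\ge1/\kappa$. We also have $\beta\kappa\ge\kappa^{1/4}\ge64^R$, which gives $Ab_1\ge2^R$.

We first show that every run satisfies

$$\|\nabla F(s^+)\|\ge\frac1{48}\sqrt{\frac\beta R}\ \sum_{r=1}^R\min\{1,Y_r/T_r\}. \tag{11}$$

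If the final $x$ exceeds $b_1$, then $\partial_xF\ge Ab_1-1\ge\sqrt R$, which exceeds the right side. Otherwise all hinges are inactive, so $\partial_{u_r}F=u_r/T_r$. In that case (11) follows from Lemma 5 and Cauchy–Schwarz.

Since $(\eta-4b_r)_+=\eta-\min\{\eta,4b_r\}$,

$$\sum_r\min\Big\{1,\frac{Y_r}{T_r}\Big\}\ge\sum_r\min\Big\{1,\frac{M(T_r)}{T_r}\Big\}-E,\qquad E=\sum_j\ \sum_{r:\,T_r\ge t_j}\min\Big\{\frac{\eta_j}{T_r},4\beta\Big\}.$$

For each dense step with $t_j\le T_R$, let $r_j$ be the least $r$ with $T_r\ge t_j$. Bound each minimum in $E$ by the geometric mean of its two entries, and sum the resulting geometric series in $r$. If the run has $\hat K$ dense steps, this gives

$$E\le4\sqrt\beta\sum_{j:\,t_j\le T_R}\sqrt{\frac{\eta_j}{T_{r_j}}}\le4\Big(\beta\hat K\sum_r\frac{M(T_r)}{T_r}\Big)^{1/2}.$$

By Cauchy–Schwarz and Lemma 4, $\mathbb EE\le4\sqrt{6\beta KR}\le R/30$. Lemma 4 then gives

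$$\mathbb E\sum_r\min\{1,Y_r/T_r\}\ge\frac R{15}-\frac R{30}=\frac R{30}.$$

Taking expectations in (11), with $\|\nabla F(s)\|=1$,

$$\rho\ge\frac{\sqrt{\beta R}}{1440}=\frac R{1440\sqrt{10^5K}} .$$

Since $R=\Theta(\log\kappa)$, the theorem follows. ∎

In this range of $\rho$, Theorem 1 has $J=O(\log\kappa)$. The two theorems therefore match up to a constant in both $\kappa$ and $\rho$. With $R=1$, the same construction shows that the choice of the gradient norm is essential.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $\kappa\ge16$, every skip schedule that guarantees either*

$$\mathbb E\,F(s^+)-F_\star\le\tfrac14\big(F(s)-F_\star\big)\quad\text{or}\quad\mathbb E\|s^+-w_\star\|^2\le\tfrac14\|s-w_\star\|^2$$

*has $K\ge c\kappa$.*

*Proof.* On the quadratic tests, either guarantee gives $\mathbb E|1-Z(a)|\le\frac12$. So Proposition 1 and Lemma 4 apply. Use (9) with $R=1$ and $\beta=1/(120K)\le1$. Then $A=\frac1{16}$, $T_1=\kappa/2$ and $b_1=\kappa/(240K)$. It suffices to bound $b_1$ by an absolute constant, so assume $b_1\ge16$.

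The minimizer is then $(16,0)$. At $s=0$ the gap is $8$ and the squared distance is $256$. By $1$-smoothness, either guarantee implies $\mathbb E\,F(s^+)-F_\star\le32$.

On the other hand,

$$F(x,u_1)-F_\star\ge\frac{(x-16)^2}{32}+\frac{u_1^2}{2T_1}.$$

If the final $x$ exceeds $4b_1$, this is at least $b_1$. Otherwise Lemma 5 applies. In both cases,

$$F(s^+)-F_\star\ge\frac{b_1}{4608}\min\{1,Y_1/T_1\}^2 .$$

Lemma 4 gives $\mathbb E\min\{1,Y_1/T_1\}\ge\frac1{15}-4\beta K=\frac1{30}$. By Jensen's inequality, $b_1\le32\cdot4608\cdot900$. ∎

For the objective gap, ordinary SVRG attains this order. Theorem 1 of [3] states that $N$ inner iterations, with a uniformly random iterate as the next snapshot, multiply the expected gap by at most

$$\frac1{\mu\lambda(1-2L\lambda)N}+\frac{2L\lambda}{1-2L\lambda}.$$

Its proof applies unchanged to the $L$-smooth functions $f_i/(np_i)$ sampled from $p$; see also [4]. With $\lambda=1/(20L)$ and $N=\lceil200\kappa\rceil$, the factor is below $\frac14$.

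### 4.4 Discussion: When Losses Are Quadratic or Very Sparse

**Quadratic losses.** The second logarithm in Theorem 2 requires a non-quadratic instance. For quadratics, the task reduces to approximating $1/a$ by a sum of exponentials, a classical problem [19].

**Proposition 2.** *For $\kappa\ge2$, there is a deterministic skip schedule with $O(\log\kappa)$ dense steps such that $\mathbb E\|\nabla F(s^+)\|^2\le\frac14\|\nabla F(s)\|^2$ whenever all $f_i$ are quadratic. No bound on its number of sparse steps is claimed.*

*Proof.* Keep $L=1$. Place dense steps of weight $2^j\ln2$ at remaining times $2^j$, for $-3\le j\le\lceil\log_2(3\kappa)\rceil$. Use a common sparse size $\lambda=2^{-q}$ with $q\ge3$.

The noise-free run multiplies the component of $g$ in each eigenspace of the Hessian by $1-Z(a)$, where $a\in[1/\kappa,1]$ is the eigenvalue. As $q\to\infty$, uniformly in $a$,

$$Z(a)\to\ln2\sum_ja2^je^{-a2^j}.$$

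The sum over all integers $j$ is a Riemann sum of mesh $\ln2$ for the unimodal function $e^{x-e^x}$, which has integral $1$ and maximum $1/e$. So it is within $(\ln2)/e$ of $1$. The omitted terms contribute at most $(\ln2)/8+e^{-3}$. The total error is below $0.4$.

Lemma 1 with $y=s$ bounds the mean squared deviation from the noise-free run by $O(\omega\lambda\kappa^2G^2)$. Taking $q$ large proves the claim. ∎

**Sparse instances.** The lower bounds do not rely on the components sharing all their coordinates. Suppose the $L_i$ are equal and the integer $1/\Delta$ divides $n$. Take $1/\Delta$ disjoint copies of a test function with condition number $\kappa\Delta$, and give each copy to $n\Delta$ components.

Each copy sees a random subsequence of the sparse steps, and all the dense steps with their weights multiplied by $\Delta$. This is a randomized skip schedule with the same $K$. By symmetry, a guarantee on the expected squared gradient norm, the expected gap or the expected squared distance passes to a single copy. For these guarantees, Theorems 2 and 3 hold on $\Delta$-sparse problems with $\kappa\Delta$ in place of $\kappa$.

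## 5 Conclusion

Among skip schedules, the number of dense steps an epoch needs depends on what the epoch must contract. For the objective gap it is $\Theta(\kappa)$, which supports the objection to SVRG raised in [1]. For halving the gradient norm it is $\Theta(\log^2\kappa)$, and that is enough for linear convergence with an asynchronous inner loop that never reads the full gradient.

The lower bounds do not cover adaptive schedules, negative dense weights, sparse steps longer than $1/L$, or auxiliary vectors such as momentum and iterate averages. The constants have not been optimized. If snapshots may be refreshed freely, our bounds on the total number of dense steps needed to halve the gradient norm are $\Omega(\log\kappa)$ and $O(\log^2\kappa)$, and closing that gap remains open.
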